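# Discerning Which Parameters of ADMM Matter: A Sharp Comparison of Its Variants on Every Convex Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The original alternating direction method of multipliers (ADMM), its linearized version and its proximal version with the Fortin–Glowinski step size all converge linearly under metric subregularity. The subregularity modulus, however, fixes the iteration count only up to a square, so it does not tell how far apart these methods can be on a given problem. We answer this question for arbitrary closed convex objectives, with dimension-free constants.

We count the iterations needed to halve the distance to the solution set from the worst starting point. The dual step size changes this count by at most a constant factor, and changing the penalty by a factor $t\ge1$ changes it by a factor $O(t)$. Linearization behaves differently. If the coefficient matrix of the linearized block has condition number $\varkappa$, the counts of the original and the linearized ADMM satisfy
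$$N_o\lesssim N_l+(1-1/\varkappa)^2N_l^2,\qquad N_l\lesssim \varkappa^2N_o+(\varkappa-1)^2N_o^2,$$
and each of the four terms is attained. In particular, the linearized ADMM can be quadratically faster than the original ADMM with its best penalty. All these bounds are cases of one inequality between any two variants. The bound for the penalty needs convexity: it fails for general monotone operators.

**Keywords:** Convex programming, ADMM, linearization, penalty parameter, linear convergence, $\epsilon$-subdifferential.

## 1. Introduction

This paper concerns the two-block program
$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b,\tag{1}$$
in which $f$ and $g$ are closed proper convex functions, $A\in\mathbb R^{m\times n_1}$ and $B\in\mathbb R^{m\times n_2}$. The usual forms of the ADMM for (1) belong to the following family.

> **Algorithm 1 (PADMM-FG).** Given $\beta>0$, $\gamma\in(0,\frac{1+\sqrt5}2)$, $G_1,G_2\succeq0$ and $w^0=(x^0,y^0,\lambda^0)$, iterate
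> $$\begin{aligned}x^{k+1}&=\arg\min_x\ f(x)-\langle\lambda^k,Ax\rangle+\tfrac\beta2\|Ax+By^k-b\|^2+\tfrac12\|x-x^k\|_{G_1}^2,\\ y^{k+1}&=\arg\min_y\ g(y)-\langle\lambda^k,By\rangle+\tfrac\beta2\|Ax^{k+1}+By-b\|^2+\tfrac12\|y-y^k\|_{G_2}^2,\\ \lambda^{k+1}&=\lambda^k-\gamma\beta(Ax^{k+1}+By^{k+1}-b).\end{aligned}$$

We call a choice of $(\beta,\gamma,G_1,G_2)$ a *variant*. The original ADMM is $(\beta,1,0,0)$. The linearized ADMM is $(\beta,1,\beta(\ell I-A^TA),0)$, where we take $\|A\|^2<\ell\le2\|A\|^2$. The range of $\gamma$ is that of Fortin and Glowinski (1983).

Yuan et al. (2020) prove local linear convergence of these schemes for many statistical models, and argue that the three schemes call for separate analyses. Our purpose is to determine how much their speeds can actually differ on one problem.

### 1.1. State-of-the-art

Three kinds of results bear on this question. Let $\kappa$ be the metric subregularity modulus of the Karush–Kuhn–Tucker (KKT) map.

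**(S1) Sufficiency.** Subregularity gives a contraction factor $1-\Omega(\kappa^{-2})$, so $O(\kappa^2)$ iterations halve the error (Aspelmeier et al., 2016; Han et al., 2018; Yuan et al., 2020). Recent work verifies the condition for conic programs (Ding et al., 2026) and localizes its modulus (Díaz et al., 2026).

**(S2) Necessity.** Linear convergence in turn forces an error bound (Luke et al., 2020; see also Zamani et al., 2022). If $N$ iterations always halve the error, then $\kappa=O(N)$.

**(S3) Tight rates in special settings.** Tight rates and optimal parameters are known for smooth strongly convex classes and some quadratic problems (Ghadimi et al., 2015; Nishihara et al., 2015; Giselsson and Boyd, 2017). Nondegenerate problems admit a local spectral analysis (Liang et al., 2017).

By (S1) and (S2), the iteration count of one variant is at most of the order of the square of that of another. We know of no better comparison for a general convex problem, even between the penalties $\beta$ and $2\beta$, or between $\gamma=1$ and $\gamma=1.6$.

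Proximal terms are usually regarded as a price paid for cheap subproblems. The ADMM optimizes the standard ergodic bound among preconditioned primal-dual methods (Liu et al., 2021), and Tang and Zhang (2015) show that a differently linearized scheme can be quadratically slower. The next example shows that the opposite also occurs.

### 1.2. A Motivating Example

**Example 1** Let $\theta>0$ be small and consider
$$\min_{x,y}\ \frac\theta2(x_1-ax_2)^2-x_1-2x_2+\|y\|_1\quad\text{s.t.}\quad\begin{pmatrix}1&0\\0&2\\\theta&\theta\end{pmatrix}x-y=\begin{pmatrix}-1\\-1\\0\end{pmatrix}.$$
This problem satisfies the structured polyhedricity assumption of Yuan et al. (2020), and the condition number of $A$ is close to $2$.

- If $a=4$, the linearized ADMM with $\beta=1$ and $\ell=5$ halves the local error in $O(\theta^{-1})$ iterations. The original ADMM needs $\Omega(\theta^{-2})$ iterations for every $\beta$.
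- If $a=1$, the two methods exchange roles.

These claims are verified in Section 4.3. They lead to the following question.

> *On a given convex problem, which parameters of Algorithm 1 can change the order of the iteration count, and by how much?*

### 1.3. Setting for Discussion

Write $z=(x,y)$, $w=(z,\lambda)$, $F(z)=f(x)+g(y)$ and $E=[A\ \ B]$. The primal and dual parts of a vector $w$ are denoted by $w_z$ and $w_\lambda$. For $\epsilon\ge0$, let
$$T^\epsilon(z,\lambda)=\big(\partial_\epsilon F(z)-E^T\lambda,\ Ez-b\big),$$
where $\partial_\epsilon$ is the $\epsilon$-subdifferential. The KKT map is $T=T^0$. Adding two subgradient inequalities gives
$$\langle\xi-\hat\xi,w-\hat w\rangle\ge-\epsilon\qquad\text{for }\xi\in T^\epsilon(w),\ \hat\xi\in T(\hat w).\tag{2}$$

**Assumption 1.1** The set $\Omega^*=T^{-1}(0)$ is nonempty. We fix $\bar w\in\Omega^*$.

As the saddle-point set of the Lagrangian, $\Omega^*$ is a product $Z^*\times\Lambda^*$ of closed convex sets.

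**Assumption 1.2** Every variant considered has $P:=G_1+\beta A^TA\succ0$ and $Q:=G_2+\beta B^TB\succ0$.

Nothing further is assumed about $f$ and $g$. Put $\sigma=\gamma\beta$ and
$$W=\operatorname{diag}(P,Q,\sigma^{-1}I),\qquad H=\operatorname{diag}(P,G_2),\qquad M=\operatorname{diag}(H,\sigma^{-1}I).$$

**Definition 1 (Halving time)** For $R\in(0,\infty]$ and $\tau\ge0$, let $N(R,\tau)$ be the least integer $N\ge1$ such that
$$\operatorname{dist}_W(w^N,\Omega^*)\le\tfrac12\operatorname{dist}_W(w^0,\Omega^*)$$
whenever $\|w^0-\bar w\|\le R$ and $\operatorname{dist}(w^0,\Omega^*)\ge\tau$. If there is no such integer, $N(R,\tau)=\infty$. The *local halving time* is $\lim_{R\downarrow0}N(R,0)$.

The local halving time measures local linear convergence. It depends only logarithmically on a change to an equivalent norm. Similarly, $N(\infty,0)$ measures global linear convergence. The values with $R<\infty$ and $\tau>0$ also cover transient phases and sublinearly convergent problems.

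### 1.4. Contributions

Objects attached to a second variant carry a prime. Three numbers describe a pair of variants:

- $\mu$ is the least number with $P\preceq\mu P'$ and $G_2\preceq\mu Q'$;
- $\nu=\sigma'/\sigma$;
- $\eta$ is the least number in $[0,1)$ such that $(1-\eta)hH'\preceq H\preceq(1+\eta)hH'$ for some $h>0$, and $\eta=1$ if there is none.

Thus $\eta=0$ exactly when $H$ and $H'$ are proportional. Our results are as follows.

- **Comparison (Theorem 8).** On every convex problem,
$$N\lesssim(1+\mu)(1+\nu)\,N'+\mu\nu\,\eta^2N'^2,$$
with a constant that depends only on $\gamma$ and $\gamma'$.
- **Sharpness (Theorem 12).** Let $B=-I$, and let $A$ be any matrix of full column rank with at least four rows. For any two variants with $G_2=G_2'=0$, the terms $\mu N'$, $\nu N'$, $\mu\nu N'$ and $\mu\nu\eta^2N'^2$ are attained by piecewise linear-quadratic problems.
- **Role of convexity (Remark 13).** For general monotone operators, doubling the penalty can change the halving time quadratically.

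| Variant measured by $N$ | Variant measured by $N'$ | Order of $N$ from (S1)–(S2) | Sharp order |
|---|---|---|---|
| $(\beta,\gamma,0,0)$ | $(\beta,\gamma',0,0)$ | $N'^2$ | $N'$ |
| $(t^{\pm1}\beta,1,0,0)$, $t\ge1$ | $(\beta,1,0,0)$ | $t^2N'^2$ | $tN'$ |
| original | linearized | $N'^2$ | $N'+(1-1/\varkappa)^2N'^2$ |
| linearized | original | $\varkappa^4N'^2$ | $\varkappa^2N'+(\varkappa-1)^2N'^2$ |

Table 1: Upper bounds on local halving times. Here $\varkappa$ is the condition number of $A$.

### 1.5. Insights

- **Insight into the algorithms.** Slow orbits follow the inclusion $-M\dot w\in T(w)$. The proximal terms enter only through the metric $M$.
- **Insight into convexity.** Along a slow orbit, the primal and dual parts can be shrunk by different factors at almost no cost. This absorbs a scalar change in either block of $M$.
- **Insight into linearization.** A change in the shape of $H$ cannot be absorbed. It can couple an undamped rotation, of the kind studied by Poon and Liang (2019), to a damped direction. This mechanism is known as hypocoercivity (Villani, 2009).

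### 1.6. Outline and Notation

Section 2 describes the halving time through approximate trajectories. Section 3 proves the comparison, Section 4 proves its sharpness, and Section 5 concludes.

Constants named $C$ or $c$, and those hidden in $\lesssim$, are positive and depend only on the dual step sizes. Constants named $K$ may also depend on $A$, $B$ and the variants. No constant depends on $f,g,b,\bar w,R$ or $\tau$.

## 2. Halving Time in Terms of Approximate Trajectories

### 2.1. Roadmap of Analysis

We first write Algorithm 1 as an inexact discretization of $-M\dot w\in T(w)$. We then assign a cost to approximate solutions of this inclusion. A long and cheap approximate solution forces slow convergence (Proposition 5), and slow convergence produces such a solution (Proposition 6).

### 2.2. PADMM-FG as a Discretized Inclusion

Since $\beta A^TA\preceq P$ and $\beta B^TB\preceq Q$, every $w=(z,\lambda)$ satisfies
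$$\|w\|_M^2\le\|w\|_W^2\le3\|w\|_M^2+2\beta\|Ez\|^2,\qquad\beta\|Ez\|^2\le2\|w\|_W^2.\tag{3}$$
In particular, $\|\cdot\|_M$ is a norm on the span of $\Omega^*-\Omega^*$, so $M$-nearest points in $\Omega^*$ exist.

Let $r^k=Ez^k-b$, write $\Delta x^k=x^k-x^{k-1}$ and $\Delta y^k=y^k-y^{k-1}$, and set
$$u^k=(x^k-\beta P^{-1}A^Tr^k,\ y^k,\ \lambda^k),\qquad\tilde u^k=(x^k,\ y^k,\ \lambda^{k-1}-\beta r^k),$$
$$s_k^2=\beta\|r^k\|^2+\|\Delta x^k\|_{G_1}^2+\|\Delta y^k\|_Q^2,\qquad J_k=\|u^k-\tilde u^k\|_M^2-\|u^{k-1}-\tilde u^k\|_M^2 .$$
Note that $s_k\lesssim\|w^k-w^{k-1}\|_W$.

The next lemma restates the classical energy estimate (Fortin and Glowinski, 1983; Fazel et al., 2013) in the metric $M$. Its form follows the inexact proximal point view of Monteiro and Svaiter (2013) and Gonçalves et al. (2020).

**Lemma 2** *For $k\ge1$ we have $M(u^{k-1}-u^k)\in T(\tilde u^k)$ and*
$$\|u^k-w^k\|_W^2+\|\tilde u^k-w^k\|_W^2\lesssim\beta\|r^k\|^2,\qquad\|u^k-u^{k-1}\|_M\lesssim s_k .$$
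*There are numbers $q_k$, $k\ge1$, with $\beta\|r^k\|^2\lesssim q_k\lesssim s_k^2$ and*
$$J_k+q_k-q_{k-1}\le-cs_k^2\qquad(k\ge2).\tag{4}$$

**Proof** See Appendix A. ■

**Lemma 3** *If $\xi\in T^\epsilon(w)$, then $\|w^1-w\|_W^2\lesssim\|w^0-w\|_W^2+\|\xi\|_{W^{-1}}^2+\epsilon$.*

**Proof** See Appendix B. ■

For $w^*\in\Omega^*$, define
$$V_k(w^*)=\|u^k-w^*\|_M^2+q_k,\qquad\Gamma_k=\langle M(u^{k-1}-u^k),\tilde u^k-w^*\rangle .$$
By (2), $\Gamma_k\ge0$. The identity $\|u^k-w^*\|_M^2-\|u^{k-1}-w^*\|_M^2=J_k-2\Gamma_k$ and (4) give
$$V_k(w^*)+2\Gamma_k+cs_k^2\le V_{k-1}(w^*)\qquad(k\ge2).\tag{5}$$
Together with (3) and Lemmas 2 and 3, this yields, for $k\ge1$,
$$\|w^k-w^*\|_W^2+\|\tilde u^k-w^*\|_W^2\lesssim V_k(w^*)\le V_1(w^*)\lesssim\|w^0-w^*\|_W^2.\tag{6}$$

**Definition 4 (Arc)** An *arc* on $[0,L]$ consists of a continuous, piecewise $C^1$ curve $v$ and piecewise continuous functions $\tilde v$, $e$ and $\epsilon\ge0$ such that
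$$e(t)-M\dot v(t)\in T^{\epsilon(t)}(\tilde v(t))\tag{7}$$
at all but finitely many times. Its *cost* is
$$\int_0^L\phi\,dt+\Big(\int_0^L\|e\|_{W^{-1}}dt\Big)^2,\qquad\phi=\|\dot v\|_M^2+\|\tilde v-v\|_M^2+\|e\|_{W^{-1}}^2+\epsilon .$$
The arc is *exact* if $e=0$ and $\epsilon=0$.

Every orbit defines an exact arc: let $u(t)$ interpolate the points $u^k$ linearly, and let $\tilde u(t)=\tilde u^{\lceil t\rceil}$. On $(k-1,k)$, Lemma 2 gives
$$\|\dot u\|_M+\|\tilde u-u\|_M\lesssim s_k,\qquad2\int_{k-1}^k\langle\dot u,u-\tilde u\rangle_M\,dt=J_k.\tag{8}$$

### 2.3. From Cheap Arcs to Slow Convergence

The following proof compares interpolants, as in the error estimates for monotone evolutions of Nochetto et al. (2000).

**Proposition 5** *There are $C_1\ge1$, $c_1\in(0,1]$ and $K$ with the following property. Let $d>0$. Suppose that an arc on $[0,L]$ has cost at most $c_1d^2$ and satisfies*
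$$\|\tilde v-\bar w\|\le R,\qquad d\le\operatorname{dist}_M(v,\Omega^*)\le3d$$
*throughout. Then $L<C_1N(KR,d/K)$.*

**Proof** Write $N=N(KR,d/K)$ and let $\mathcal C$ be the cost. Suppose that $L\ge(j+1)N$, where the integer $j\ge1$ and $K$ are chosen below. We derive a contradiction, which proves the claim with $C_1=j+1$.

Choose a time in $[0,1]$ at which (7) holds and $\phi\le\mathcal C$, and shift it to $0$. Run Algorithm 1 from $w^0=\tilde v(0)$. The last block of (7) gives
$$\beta\|E\tilde v_z-b\|^2\lesssim\phi.\tag{9}$$

*Step 1: the orbit approaches $\Omega^*$.* By (3) and (9), $\operatorname{dist}_W(w^0,\Omega^*)\lesssim d$. By (6), the orbit stays within $KR$ of $\bar w$ if $K$ is large. Hence each block of $N$ iterations halves the $W$-distance, unless the Euclidean distance has already fallen below $d/K$. In that case, (6) keeps the $W$-distance below $C\|W\|^{1/2}d/K$ from then on.

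Also, $\operatorname{dist}_M(u^k,\Omega^*)\lesssim\operatorname{dist}_W(w^k,\Omega^*)$ by Lemma 2 and (3). We can therefore fix $j$, depending only on $\gamma$, and $K$ so that
$$\operatorname{dist}_M(u^{jN},\Omega^*)\le d/3.\tag{10}$$

*Step 2: the orbit follows the arc.* Put $D=u-v$ and work on $(k-1,k)$. Inequality (2) gives
$$\langle\dot D,\tilde u-\tilde v\rangle_M\le\epsilon+\|e\|_{W^{-1}}\|\tilde u-\tilde v\|_W .$$
By (3), (8) and (9), $\|\tilde u-\tilde v\|_W\lesssim\|D\|_M+s_k+\sqrt\phi$. Writing $D=(\tilde u-\tilde v)+(u-\tilde u)-(v-\tilde v)$, we obtain
$$\frac d{dt}\|D\|_M^2\le2\langle\dot u,u-\tilde u\rangle_M+C\big(s_k\sqrt\phi+\phi+\|e\|_{W^{-1}}\|D\|_M\big).$$

Let $\phi_k$ and $e_k$ be the integrals of $\phi$ and $\|e\|_{W^{-1}}$ over $(k-1,k)$. Then $e_k\le\sqrt{\phi_k}$, and $\|D\|_M\le\|D(k-1)\|_M+Cs_k+\sqrt{\phi_k}$ on this interval. Integration gives
$$\|D(k)\|_M^2-\|D(k-1)\|_M^2\le J_k+C\big(s_k\sqrt{\phi_k}+\phi_k+e_k\|D(k-1)\|_M\big).$$
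Set $Y_k=\|D(k)\|_M^2+q_k$. By (4) and Young's inequality,
$$Y_k\le Y_{k-1}+C\phi_k+Ce_k\sqrt{Y_{k-1}}\qquad(k\ge2).$$
Summing shows that $Y=\max_{1\le k\le jN}Y_k$ satisfies $Y\le Y_1+C\mathcal C+C\sqrt{\mathcal CY}$. Hence $Y\lesssim Y_1+\mathcal C$.

Lemma 3 with $w=w^0$ gives $\|w^1-w^0\|_W^2\lesssim\phi(0)\le\mathcal C$. So $q_1\lesssim\mathcal C$, and each term in
$$D(1)=(u^1-w^1)+(w^1-w^0)+(\tilde v(0)-v(0))+(v(0)-v(1))$$
has squared $M$-norm $\lesssim\mathcal C$. Thus $Y\lesssim c_1d^2$.

For small $c_1$ we get $\|u^{jN}-v(jN)\|_M\le d/3$. With (10), this contradicts $\operatorname{dist}_M(v,\Omega^*)\ge d$. ■

### 2.4. From Slow Convergence to Cheap Arcs

**Proposition 6** *There are $C_2$ and $K$ with the following property. Let $n>0$ be real, let $0<\delta\le\min\{1,n\}$, and suppose that $N(R,\tau)>C_2n/\delta$. Then there are an exact arc $(u,\tilde u)$ on $[0,n]$, a point $w^*\in\Omega^*$ and a positive number $d\ge\tau/K$ such that $\tilde u$ and $w^*$ lie within $KR$ of $\bar w$, and*
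$$\int_0^n\big(\|\dot u\|_M^2+\|\tilde u-u\|_M^2+\Gamma\big)dt\le\delta d^2,\qquad\Gamma:=\langle-M\dot u,\tilde u-w^*\rangle\ge0.\tag{11}$$
*Moreover, at all times,*
$$\tfrac12d^2\le\|u-w^*\|_M^2\le d^2,\qquad\|u-w^*\|_M^2\le\operatorname{dist}_M^2(u,\Omega^*)+\delta d^2.\tag{12}$$

**Proof** Let $\bar n=\lceil n\rceil$ and $\vartheta=c_2\delta\bar n/n$, where $c_2$ is small. Then
$$\vartheta\le2c_2,\qquad\min\{1,n\}\,\vartheta\le2c_2\delta.\tag{13}$$
Put $j=\lceil C_3/\vartheta\rceil$, where $C_3$ is large, and $k_1=1+j\bar n$. For a suitable $C_2$ we have $k_1\le C_2n/\delta<N(R,\tau)$. So some starting point admitted in Definition 1 has
$$\operatorname{dist}_W(w^{k_1},\Omega^*)>\tfrac12\operatorname{dist}_W(w^0,\Omega^*).$$

Let $d_k^2=\min_{w\in\Omega^*}V_k(w)$. This sequence is nonincreasing by (5). By (6), $d_{k_1}>0$ and $d_{k_1}\gtrsim\operatorname{dist}_W(w^0,\Omega^*)\gtrsim d_1$. Since $(1-\vartheta)^j\le e^{-C_3}$, one of the $j$ consecutive blocks of length $\bar n$ satisfies $d_{k+\bar n}^2\ge(1-\vartheta)d_k^2$.

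Take $d=d_k$, let $w^*$ be the $M$-nearest point to $u^k$, and restrict the arc of the orbit to $[k,k+n]$. The statements involving $K$ follow from (3), (6) and $d\ge d_{k_1}$. For $k\le i\le k+\bar n$, inequality (5) gives
$$(1-\vartheta)d^2\le d_i^2\le V_i(w^*)\le d^2,\qquad\sum_{i=k+1}^{k+\bar n}(\Gamma_i+s_i^2)\lesssim\vartheta d^2.\tag{14}$$
By (8), the integral in (11) is at most $C\min\{1,n\}\vartheta d^2$. So (11) follows from (13).

The bound $\|u-w^*\|_M\le d$ holds at integer times, hence everywhere by convexity. For $k<i\le k+\bar n$, (14) and $q_i\lesssim s_i^2$ give $\|u^i-w^*\|_M^2\ge(1-C\vartheta)d^2$. Also $\|u-u^i\|_M\lesssim\sqrt\vartheta\,d$ on $[i-1,i]$. This proves the lower bound in (12).

Finally, the function
$$\psi(u)=\|u-w^*\|_M^2-\operatorname{dist}_M^2(u,\Omega^*)$$
is a supremum of affine functions, hence convex. It vanishes at $u^k$, and $\psi(u^i)=V_i(w^*)-d_i^2\le\vartheta d^2$. Therefore $\psi\le\min\{1,n\}\vartheta d^2\le\delta d^2$ along the arc. ■

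## 3. Transporting the Convergence Rate between Variants

### 3.1. Roadmap of Analysis

If the first variant is slow, Proposition 6 supplies a cheap arc for it. We deform this arc into a cheap arc for the second variant and apply Proposition 5. The deformation rests on the next lemma, a quantitative form of the paramonotonicity of subdifferentials (see Iusem, 1998).

### 3.2. Rescaling the Primal and Dual Variables Separately

**Lemma 7** *Let $w^*=(z^*,\lambda^*)\in\Omega^*$, $(\xi,\rho)\in T(z,\lambda)$ and $\Gamma=\langle\xi,z-z^*\rangle+\langle\rho,\lambda-\lambda^*\rangle$. For all $a_1,a_2\in[0,1]$,*
$$(a_2\xi,\ a_1\rho)\in T^\Gamma\big(z^*+a_1(z-z^*),\ \lambda^*+a_2(\lambda-\lambda^*)\big).$$

**Proof** Let $\Phi(\zeta)=F(z^*+\zeta)-F(z^*)-\langle E^T\lambda^*,\zeta\rangle$. Both $\Phi$ and its conjugate $\Phi^*$ are nonnegative and vanish at $0$.

Put $\zeta=z-z^*$ and $p=\xi+E^T(\lambda-\lambda^*)$. Then $p\in\partial\Phi(\zeta)$ and $\rho=E\zeta$, so $\Phi(\zeta)+\Phi^*(p)=\langle p,\zeta\rangle=\Gamma$. By convexity,
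$$\Phi(a_1\zeta)+\Phi^*(a_2p)-\langle a_2p,a_1\zeta\rangle\le a_1\Phi(\zeta)+a_2\Phi^*(p)\le\Gamma .$$
Thus $a_2p\in\partial_\Gamma\Phi(a_1\zeta)$, which is the first block of the claim. The second block is $E(a_1\zeta)=a_1\rho$. ■

### 3.3. Comparison of Two Variants

**Theorem 8** *Under Assumptions 1.1 and 1.2, there is $K$ such that, for all $R$ and $\tau$,*
$$N(R,\tau)\le C\big[(1+\mu)(1+\nu)N'+\mu\nu\eta^2N'^2\big],\qquad N':=N'(KR,\tau/K),\tag{15}$$
*whenever $N'$ is finite. The constant $C$ depends only on $\gamma$ and $\gamma'$. In particular, the same inequality holds between the local halving times, and between the global ones.*

**Proof** Let $C_1,c_1$ be the constants of Proposition 5 for the second variant. Let $C_2$ be the constant of Proposition 6 for the first. Put
$$L=C_1N',\qquad\Theta=(1+\mu)(1+\nu)+\mu\nu\eta^2L .$$
We show that $N(R,\tau)\le C_2\Theta L/c_0$ for a small constant $c_0$, which gives (15).

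Suppose not. In each of two cases we construct an arc for the second variant on $[0,L]$, and a number $d'>0$, such that
$$d'\le\operatorname{dist}_{M'}(v,\Omega^*)\le3d',\qquad\text{cost}\lesssim c_0d'^2.\tag{16}$$
The constructions also give $\|\tilde v-\bar w\|\le K_0R$ and $d'\ge\tau/K_0$, with $K_0$ independent of $L$. For small $c_0$ and large $K$, Proposition 5 then yields $L<C_1N'$, a contradiction.

*Case 1: $\eta\le1/2$.* Take $h$ from the definition of $\eta$. Then $h\le2\mu$ and $\frac23H\preceq hH'\preceq2H$. Define
$$\omega=\sqrt{h\nu},\qquad m_0=\max\{h,\nu\},\qquad a_1=\sqrt{h/m_0},\qquad a_2=\sqrt{\nu/m_0},$$
and let $S(z,\lambda)=(a_1z,a_2\lambda)$. We have $\omega\le m_0\le2\Theta$ and
$$\frac2{3m_0}\|w\|_M^2\le\|Sw\|_{M'}^2\le\frac2{m_0}\|w\|_M^2.\tag{17}$$

Apply Proposition 6 with $n=\omega L$ and $\delta=c_0\omega/\Theta$. This is permitted because $\delta\le\min\{1,n\}$ and $n/\delta=\Theta L/c_0$. For $t\in[0,L]$, set
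$$v(t)=w^*+S(u(\omega t)-w^*),\qquad\tilde v(t)=w^*+S(\tilde u(\omega t)-w^*),\qquad\epsilon(t)=\Gamma(\omega t).$$
Lemma 7 gives $(-a_2H\dot u_z,\,-a_1\dot u_\lambda/\sigma)\in T^\epsilon(\tilde v)$. Since $\omega a_1=ha_2$ and $\omega a_2/\sigma'=a_1/\sigma$, this is inclusion (7) for the second variant, with
$$e=\big(a_2(hH'-H)\dot u_z,\ 0\big).$$
From $-\eta hH'\preceq hH'-H\preceq\eta hH'$ and $M'\preceq W'$ we get
$$\|e\|_{W'^{-1}}\le\eta ha_2\|\dot u_z\|_{H'}\le\eta\|\dot v\|_{M'} .$$
By (11), (17) and the Cauchy–Schwarz inequality, the cost is at most
$$\frac{\delta d^2}{m_0}\Big(4\omega+\frac2\omega+\frac{m_0}\omega+2\eta^2L\omega\Big)=\frac{c_0d^2}{m_0\Theta}\big(4h\nu+2+m_0+2h\nu\eta^2L\big)\le\frac{8c_0d^2}{m_0}.$$

It remains to check that rescaling does not bring the curve close to $\Omega^*$. Write $\hat u=u-w^*$, and let $w=(z,\lambda)\in\Omega^*$. Since $(z,\lambda^*)\in\Omega^*$, inequality (12) gives
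$$2\langle\hat u_z,z-z^*\rangle_H\le\|z-z^*\|_H^2+\delta d^2 .$$
As $a_1\le1$, it follows that
$$\|v_z-z\|_H^2=\|a_1\hat u_z-(z-z^*)\|_H^2\ge a_1^2\|\hat u_z\|_H^2-a_1\delta d^2 .$$
The dual block satisfies the same estimate with $a_2$ and $\sigma^{-1}I$ in place of $a_1$ and $H$. Using $\min\{a_1,a_2\}=\omega/m_0$, we obtain
$$\|v-w\|_{M'}^2\ge\frac2{3m_0}\Big(\|\hat u\|_M^2-\frac{\delta d^2}{a_1}-\frac{\delta d^2}{a_2}\Big)\ge\frac{2d^2}{3m_0}\Big(\frac12-4c_0\Big)\ge\frac{d^2}{4m_0}.$$
Also $\|v-w^*\|_{M'}^2\le2d^2/m_0$. So (16) holds with $d'=d/(2\sqrt{m_0})$.

*Case 2: $\eta>1/2$.* Now $\mu\nu L\le4\Theta$. Apply Proposition 6 with $n=1$ and $\delta=c_0/(\Theta L)$. Fix a time at which the inclusion holds and the integrand in (11) is at most $\delta d^2$. Write $\tilde u=(z,\lambda)$ and $-M\dot u=(\xi,\rho)$ at that time.

By (12), $\operatorname{dist}_M^2(\tilde u,\Omega^*)\ge d^2/4$. By the definitions of $\mu$ and $\nu$,
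$$\|(0,\rho)\|_{W'^{-1}}^2\le\nu\delta d^2,\qquad\|(\xi,0)\|_{W'^{-1}}^2\le\mu\delta d^2,\qquad\Gamma\le\delta d^2 .$$
We use a constant arc $v=\tilde v$ with $\epsilon=\Gamma$, and take $d'=\operatorname{dist}_{M'}(v,\Omega^*)$. At least one of the following holds.

- $\operatorname{dist}_H^2(z,Z^*)\ge d^2/8$. Take $v=(z,\lambda^*)$ and $e=(0,\rho)$. This is an arc by Lemma 7 with $(a_1,a_2)=(1,0)$. By (3),
$$\frac{d^2}{8\mu}\le\operatorname{dist}_{W'}^2(v,\Omega^*)\le3d'^2+C\nu\delta d^2 .$$
Since $\mu\nu\delta\le c_0$, we get $d^2\lesssim\mu d'^2$. The cost is at most $\delta L(1+\nu+\nu L)d^2\lesssim c_0d'^2$.

- $\sigma^{-1}\operatorname{dist}^2(\lambda,\Lambda^*)\ge d^2/8$. Take $v=(z^*,\lambda)$ and $e=(\xi,0)$, using Lemma 7 with $(a_1,a_2)=(0,1)$. Then $d^2\le8\nu d'^2$. The cost is at most $\delta L(1+\mu+\mu L)d^2\lesssim c_0d'^2$.

Thus (16) holds in this case too. ■

### 3.4. Consequences for the Penalty, the Step Size and Linearization

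We state the consequences for local halving times. They hold equally in the form (15).

**Corollary 9** *Fix $\bar G_1,\bar G_2\succeq0$, and let $N_{\beta,\gamma}$ be the local halving time of $(\beta,\gamma,\beta\bar G_1,\beta\bar G_2)$. On every convex problem,*
$$N_{\beta,\gamma}\lesssim\max\{\beta/\beta',\beta'/\beta\}\,N_{\beta',\gamma'}.$$

**Proof** Here $\mu=\beta/\beta'$, $\nu=\gamma'\beta'/(\gamma\beta)$ and $\eta=0$. ■

In particular, on every problem some power of $2$ is an optimal penalty up to a factor that depends only on $\gamma$.

**Corollary 10** *Let $A$ have condition number $\varkappa$. Let $N_o$ and $N_l$ be the local halving times of the original and the linearized ADMM with the same $\beta$. If one is finite, so is the other, and*
$$N_o\lesssim N_l+(1-1/\varkappa)^2N_l^2,\qquad N_l\lesssim\varkappa^2N_o+(\varkappa-1)^2N_o^2,$$
*with absolute constants.*

**Proof** In both comparisons, $\nu=1$ and $\eta=(\varkappa^2-1)/(\varkappa^2+1)\le2(1-1/\varkappa)$. In the first, $\mu\in[\frac12,1)$. In the second, $\mu\in(\varkappa^2,2\varkappa^2]$. ■

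## 4. Sharpness of the Comparison

In this section $B=-I$ and $G_2=G_2'=0$, and $N,N'$ denote local halving times. We reduce a class of test problems to linear differential equations in dimension at most four, and then choose these equations suitably.

### 4.1. Calculus of Halving Times for Test Problems

Let $X\subseteq\mathbb R^{n_1}$ and $\Lambda\subseteq\mathbb R^m$ be subspaces, with indicator functions $\iota_X$ and $\iota_\Lambda$, and let $S_1,S_2\succeq0$. A *test problem* has $b=0$ and
$$f=\iota_X+\tfrac12\langle\cdot,S_1\cdot\rangle,\qquad g=\big(\iota_\Lambda+\tfrac12\langle\cdot,S_2\cdot\rangle\big)^* .$$
Both functions are convex and piecewise linear-quadratic. The relation $(\xi,0,\rho)\in T(x,y,\lambda)$ means that $(x,\lambda)\in\mathcal V:=X\times\Lambda$ and
$$\xi-(S_1x-A^T\lambda)\perp X,\qquad\rho-(Ax+S_2\lambda)\perp\Lambda,\qquad y=Ax-\rho .$$
Since $M$ ignores $y$, we omit this component. Define $\mathcal A:\mathcal V\to\mathcal V$ by
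$$\langle\mathcal A(x,\lambda),(\hat x,\hat\lambda)\rangle_M=\langle S_1x-A^T\lambda,\hat x\rangle+\langle Ax+S_2\lambda,\hat\lambda\rangle\qquad\text{for all }(\hat x,\hat\lambda)\in\mathcal V.$$
Let $\Pi$ be the $M$-orthogonal projector onto $\mathcal V$. The exact arcs are then those with
$$\tilde u\in\mathcal V,\qquad\Pi\dot u=-\mathcal A\tilde u.\tag{18}$$
The operator $\mathcal A$ is monotone. If it is invertible, then $\Omega^*=\{0\}$. All norms in the next lemma are taken with respect to $M$.

**Lemma 11** *Let $\mathcal A$ be invertible and $0<s\le1$.*

1. *If $s$ is an eigenvalue of $\mathcal A$, then $N\gtrsim s^{-1}$.*
2. *If $\mathcal A$ is skew on an invariant plane, with eigenvalues $\pm is$ there, then $N\gtrsim s^{-2}$.*
3. *If $\|\mathcal A^{-1}\|\le1/s$, then $N\lesssim s^{-2}$.*
4. *If $n\ge1$, $\|e^{-n\mathcal A}\|\le1/4$ and $n\|\mathcal A\|^2\le1$, then $N\lesssim n$.*

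**Proof** For parts 1 and 2, take $v=\tilde v=e^{-t\mathcal A}v_0$, with a small $v_0\ne0$ in the eigenspace or the plane. Let $L=c/s$ or $L=c/s^2$, respectively. Then $e^{-c}\|v_0\|\le\|v\|\le\|v_0\|$, and the cost is at most $Ls^2\|v_0\|^2\le c\|v_0\|^2$. Proposition 5 applies.

For part 3, let $\delta=s^2/16$ and suppose that $N>C_2/\delta$. Proposition 6 with $n=1$ gives a time at which $\|\dot u\|$ and $\|\tilde u-u\|$ are at most $sd/4$. But (12) and (18) give
$$\|\dot u\|\ge s\|\tilde u\|\ge s\big(2^{-1/2}-\tfrac14\big)d>sd/4,$$
a contradiction.

For part 4, let $\delta=1/100$ and suppose that $N>2C_2n/\delta$. Take the arc of Proposition 6 on $[0,2n]$. By (18),
$$\tfrac d{dt}\Pi u=-\mathcal A\Pi u-\mathcal A\Pi(\tilde u-u).$$
Since $\|e^{-t\mathcal A}\|\le1$, for $t\in[n,2n]$ we get $\|\Pi u(t)\|\le d/4+\|\mathcal A\|\sqrt{2n\delta}\,d$. At some such time, $\|u-\Pi u\|\le\|u-\tilde u\|\le\sqrt\delta\,d$. There $\|u\|\le0.55d$, contrary to (12). ■

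### 4.2. Attainment of the Bound

**Theorem 12** *Let $B=-I$, let $A$ have full column rank, and let $m\ge4$. Fix two variants with $G_2=G_2'=0$. For every sufficiently large $n$, there is a test problem with a unique KKT point such that*
$$N'\le n,\qquad N\gtrsim(\mu+\nu+\mu\nu)\,n+\mu\nu\eta^2n^2 .$$

**Proof** It suffices to attain each of the four terms separately. Here $\mu$ is the largest eigenvalue of $P'^{-1}P$. Let $\mu_0$ be the smallest, so that $\eta=(\mu-\mu_0)/(\mu+\mu_0)$. Let $x_+$ be an eigenvector for $\mu$ with $\|x_+\|_{P'}=1$.

Each family below has a small parameter $\theta$, which we choose so that the stated upper bound on $N'$ equals $n$. Matrices $S_i$ that are not specified are zero. The estimates on $N$ and $N'$ come from Lemma 11.

*The term $\mu n$.* Take $X=\mathbb Rx_+$, $\Lambda=\{0\}$ and $S_1=\theta P'$. Then $\mathcal A'=\theta$ and $\mathcal A=\theta/\mu$. Hence $N'\lesssim1/\theta$ and $N\gtrsim\mu/\theta$.

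*The term $\nu n$.* Take $X=\{0\}$, any line $\Lambda$, and $S_2=(\theta/\sigma')I$. Then $\mathcal A'=\theta$ and $\mathcal A=\theta/\nu$. Hence $N'\lesssim1/\theta$ and $N\gtrsim\nu/\theta$.

*The term $\mu\nu n$.* Take $X=\mathbb Rx_+$ and $\Lambda=\mathbb R\lambda_1$, where $\|\lambda_1\|^2=\sigma'$ and $\langle\lambda_1,Ax_+\rangle=\theta$. The operators $\mathcal A'$ and $\mathcal A$ are skew, with eigenvalues $\pm i\theta$ and $\pm i\theta/\sqrt{\mu\nu}$. Hence $N'\lesssim\theta^{-2}$ and $N\gtrsim\mu\nu\theta^{-2}$.

*The term $\mu\nu\eta^2n^2$.* Assume $\eta>0$. Let $x_-$ be an eigenvector for $\mu_0$ with $\|x_-\|_{P'}=1$. Put $x_{1,2}=(x_+\pm x_-)/\sqrt2$, let $X$ be their span, and set
$$h=\frac{\mu+\mu_0}2,\qquad U=\begin{pmatrix}1&\eta\\0&1\end{pmatrix},\qquad\Sigma=\begin{pmatrix}1&\eta\\\eta&1\end{pmatrix}.$$

Choose orthogonal vectors $\lambda_1,\lambda_2$ of squared length $\sigma'$ with $\langle\lambda_i,Ax_j\rangle=\theta U_{ij}$. This is possible for small $\theta$: the last condition fixes components of size $O(\theta)$ in the plane $AX$, and $(AX)^\perp$ has dimension at least two. Let $\Lambda$ be their span. Choose $S_1\succeq0$ with $S_1x_1=0$ and $\langle S_1x_2,x_2\rangle=\theta\eta$.

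The basis $x_1,x_2,\lambda_1,\lambda_2$ is $M'$-orthonormal, and its Gram matrix for $M$ is $\operatorname{diag}(h\Sigma,\nu I)$. In this basis,
$$\mathcal A'=\theta\mathcal B_\eta,\qquad\mathcal A=\theta\operatorname{diag}(h\Sigma,\nu I)^{-1}\mathcal B_\eta,\qquad\mathcal B_\eta=\begin{pmatrix}\operatorname{diag}(0,\eta)&-U^T\\U&0\end{pmatrix}.$$
Appendix C shows that, with an absolute constant $C$,
$$\|e^{-t\mathcal B_\eta}\|\le\tfrac14\qquad\text{for all }t\ge C/\eta\text{ and }0<\eta\le1.\tag{19}$$
For small $\theta$, Lemma 11(4) therefore gives $N'\lesssim1/(\eta\theta)$.

The first columns of $U^T$ and $\Sigma$ coincide. Consequently,
$$\mathcal Ax_1=(\theta/\nu)\lambda_1,\qquad\mathcal A\lambda_1=-(\theta/h)x_1 .$$
On this invariant plane $\mathcal A$ is skew, because $S_1x_1=0$, and its eigenvalues are $\pm i\theta/\sqrt{h\nu}$. Lemma 11(2) gives $N\gtrsim h\nu\theta^{-2}\ge\frac12\mu\nu\theta^{-2}$. ■

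Thus (15) is attained up to a constant unless $\mu$ and $\nu$ are both small. This covers every row of Table 1.

The last family, and its lower bound on $N$, are unchanged when $\beta$ and $G_1$ are multiplied by a common factor. Tuning the penalty of the slower method therefore cannot close the quadratic gap.

For the matrices in Theorem 12 we obtain a dichotomy. If $A^TA$ is a multiple of the identity, the original and the linearized ADMM have comparable halving times on all convex problems. Otherwise, each is quadratically faster than the other on some problems.

### 4.3. Verification of Example 1 and the Role of Convexity

Example 1 has the KKT point $\bar x=0$, $\bar y=(1,1,0)$, $\bar\lambda=(-1,-1,0)$. Near this point, the graph of $T$ is a translate of that of the test problem with
$$X=\mathbb R^2,\qquad\Lambda=\mathbb R(0,0,1),\qquad S_1=\theta pp^T,\quad p=(1,-a),\qquad S_2=0 .$$
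By (6), the local halving times of the two problems agree. With $q=(1,1)$,
$$\mathcal A=\theta\begin{pmatrix}P^{-1}pp^T&-P^{-1}q\\\sigma q^T&0\end{pmatrix}.$$

An eigenvector $(x,l)$ with purely imaginary eigenvalue must have $p^Tx=0$. Since $p$ and $q$ are independent, the eigenvalue is then nonzero, and $x$ is a nonzero multiple of $P^{-1}q$. There are two cases.

- If $p^TP^{-1}q=0$, then $\mathcal A$ is skew on the invariant plane spanned by $(P^{-1}q,0)$ and $(0,1)$. Its squared frequency there is $\theta^2\sigma q^TP^{-1}q\le2\theta^2$, since $P\succeq\beta I$ and $\sigma=\beta$. So $N\gtrsim\theta^{-2}$ for every $\beta$.
- If $\beta=1$ and $p^TP^{-1}q$ has a nonzero limit as $\theta\to0$, then $\mathcal A/\theta$ tends to a matrix whose eigenvalues have positive real parts. So $N\lesssim\theta^{-1}$ by Lemma 11(4).

The vector $P^{-1}q$ is parallel to $(4,1)$ for the original ADMM and to $(1,1)$ for the linearized ADMM. This proves the claims of Example 1.

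**Remark 13 (General monotone operators)** Corollary 9 fails if $\partial f$ is replaced by a maximal monotone operator, as in the general Douglas–Rachford method. With $\epsilon=0$, Section 2 and Lemma 11 use only monotonicity, so they allow a nonsymmetric monotone $S_1$.

Take the original ADMM with $A=I$ on $\mathbb C^3\cong\mathbb R^6$. Let $X=\mathbb C^2\times\{0\}$, $\Lambda=\mathbb C(\theta,\theta,\sqrt{1-2\theta^2})$, $S_2=0$, and $S_1=\theta\left(\begin{smallmatrix}0&-i\\-i&1\end{smallmatrix}\right)$ on $X$. Then
$$\mathcal A=\theta\operatorname{diag}(\beta^{-1},\beta^{-1},\beta)\begin{pmatrix}0&-i&-1\\-i&1&-1\\1&1&0\end{pmatrix}.$$
An eigenvector with purely imaginary eigenvalue has second coordinate zero, so it is a multiple of $(1,0,-i)$. This vector is an eigenvector exactly when $\beta=1$, with eigenvalue $i\theta$. Hence $N\gtrsim\theta^{-2}$ for $\beta=1$, whereas $N\lesssim\theta^{-1}$ for $\beta=2$.

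## 5. Conclusions

On any convex problem, the penalty and the dual step size change the halving time of the ADMM by a factor that does not depend on the objective. A proximal term that alters the shape of the primal metric can change it quadratically, in either direction, and by no more.

The results concern the worst starting point. We have not optimized the constants, so they do not quantify the constant-factor gains often reported for $\gamma>1$. The comparison holds for all $G_2$, but sharpness is proved only for $G_2=G_2'=0$.

## Appendix A. Proof of Lemma 2

Put $\tilde\lambda^k=\lambda^{k-1}-\beta r^k$. Since $Ax^k+By^{k-1}-b=r^{k-1}+A\Delta x^k$, the optimality conditions of the subproblems read
$$A^T\tilde\lambda^k-P\Delta x^k+\beta A^T(r^k-r^{k-1})\in\partial f(x^k),\qquad B^T\tilde\lambda^k-G_2\Delta y^k\in\partial g(y^k).$$
Together with $\lambda^{k-1}-\lambda^k=\sigma r^k$, they give the inclusion. The norm estimates follow from $\beta AP^{-1}A^T\preceq I$, $G_1\preceq P$ and
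$$P\Delta x^k-\beta A^T(r^k-r^{k-1})=G_1\Delta x^k-\beta A^TB\Delta y^k .$$

Let $p_k=\beta\|r^k\|^2-\beta^2\|A^Tr^k\|_{P^{-1}}^2$, which lies in $[0,\beta\|r^k\|^2]$. Using $r^{k-1}+A\Delta x^k=r^k-B\Delta y^k$, we find
$$\begin{aligned}\|u^k-\tilde u^k\|_M^2&=\big(1+\tfrac{(\gamma-1)^2}\gamma\big)\beta\|r^k\|^2-p_k,\\ \|u^{k-1}-\tilde u^k\|_M^2&=\|\Delta x^k\|_{G_1}^2+\beta\|r^k-B\Delta y^k\|^2-p_{k-1}+\|\Delta y^k\|_{G_2}^2+\tfrac\beta\gamma\|r^k\|^2 .\end{aligned}$$
Therefore
$$J_k=p_{k-1}-p_k-(2-\gamma)\beta\|r^k\|^2-\|\Delta x^k\|_{G_1}^2-\|\Delta y^k\|_Q^2+2\beta\langle r^k,B\Delta y^k\rangle .$$

The range of $\gamma$ allows us to fix $\alpha$ with $(1-\gamma)^2<\alpha<2-\gamma$. For $k\ge2$ we have $\tilde\lambda^k-\tilde\lambda^{k-1}=(1-\gamma)\beta r^{k-1}-\beta r^k$. Monotonicity of $\partial g$ and Young's inequality then give
$$2\beta\langle r^k,B\Delta y^k\rangle\le\alpha\beta\|r^{k-1}\|^2+\tfrac{(1-\gamma)^2}\alpha\beta\|B\Delta y^k\|^2+\|\Delta y^{k-1}\|_{G_2}^2-\|\Delta y^k\|_{G_2}^2 .$$
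Thus (4) holds with $q_k=p_k+\alpha\beta\|r^k\|^2+\|\Delta y^k\|_{G_2}^2$.

## Appendix B. Proof of Lemma 3

Write $w=(x,y,\lambda)$ and $\xi=(\xi_1,\xi_2,\xi_3)$, and let $d^2$ be the right-hand side of the claimed estimate. Since $r^0=\xi_3+E(z^0-z)$, we have $\beta\|r^0\|^2\lesssim d^2$. The inclusions
$$A^T(\lambda^0-\beta r^0)-P(x^1-x^0)\in\partial f(x^1),\qquad A^T\lambda+\xi_1\in\partial_\epsilon f(x)$$
imply
$$\|x^1-x\|_P^2\le\epsilon+\big\langle A^T(\lambda^0-\lambda-\beta r^0)+P(x^0-x)-\xi_1,\ x^1-x\big\rangle .$$
The first vector in the inner product has $P^{-1}$-norm $\lesssim d$. Hence $\|x^1-x\|_P\lesssim d$.

It follows that $\beta\|Ax^1+By^0-b\|^2\lesssim d^2$. Repeat the argument with $g,B,Q,\xi_2$, and with this residual in place of $r^0$. This gives $\|y^1-y\|_Q\lesssim d$. Consequently $\beta\|r^1\|^2\lesssim d^2$, which bounds the multiplier.

## Appendix C. Proof of (19)

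The symmetric part of $\mathcal B_\eta$ is positive semidefinite, so $\|e^{-t\mathcal B_\eta}\|$ is nonincreasing in $t$.

Suppose that $\mathcal B_\eta(p,l)=s(p,l)$ with $\operatorname{Re}s=0$. Then $p_2=0$, and the four equations become
$$-l_1=sp_1,\qquad l_2=-\eta l_1,\qquad p_1=sl_1,\qquad sl_2=0 .$$
They force $(p,l)=0$. Hence $e^{-t\mathcal B_\eta}\to0$ for every $\eta>0$. By compactness, it suffices to prove (19) for small $\eta$.

Write $\mathcal B_\eta=\mathcal B_0+\eta\mathcal D$, and identify $(p,l)$ with $p+il\in\mathbb C^2$. Then $\mathcal B_0$ is multiplication by $i$. Duhamel's formula gives
$$e^{-2\pi\mathcal B_\eta}=I-2\pi\eta\bar{\mathcal D}+O(\eta^2),\qquad\bar{\mathcal D}=\frac1{2\pi}\int_0^{2\pi}e^{t\mathcal B_0}\mathcal De^{-t\mathcal B_0}\,dt=\frac12\begin{pmatrix}0&i\\i&1\end{pmatrix}.$$
Here $\bar{\mathcal D}$ is the complex-linear part of $\mathcal D$. Its eigenvalues are $(1\pm i\sqrt3)/4$, so we can fix $t_0$ with $\|e^{-2\pi t_0\bar{\mathcal D}}\|<1/8$. As $\eta\to0$, the matrix $e^{-2\pi\lceil t_0/\eta\rceil\mathcal B_\eta}$ tends to $e^{-2\pi t_0\bar{\mathcal D}}$. This proves (19).
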